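\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lct}{lct}

\title{Multi-Head Attention on Noisy Manifolds:\\ The Exact Trade-off between Noise, Head Dimension and Head Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-head attention reads its input through many low-dimensional projections. We determine how many heads of dimension $k$ one attention layer needs when the input lies within distance $r$ of a smooth $d$-dimensional manifold, $d\le k$, and the target is an $\alpha$-H\"older function of the nearest point on the manifold. For accuracy $\epsilon$ and polynomially bounded weights, the answer is $(1+r\epsilon^{-1/\alpha})^{\rho(d,k)}$ up to a factor $\epsilon^{o(1)}$, where $\rho(d,k)$ is a rational number given by an explicit finite formula. This many softmax heads suffice for every manifold and every $\alpha>0$. For a generic manifold in ambient dimension at least $2d(k+1)$, they are necessary whatever the activation and the number of tokens. The exponent equals $1/k$ for curves. For $d\ge2$ it equals $d$ exactly when $k\le 2d-2$, and it decays like $k^{-1/d}$ for large $k$. In contrast, once $k\ge 2d+1$, one head suffices on clean data, and $\epsilon^{-o(1)}$ heads suffice on noisy data if an earlier layer denoises the input. The proof identifies $\rho(d,k)$ as an extremal log canonical threshold.
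\end{abstract}

\section{Introduction}

A transformer layer \citep{Vaswani17} divides its work among $m$ attention heads, and each head sees a token through a linear projection to $k$ dimensions. In practice $k$ is small, typically $64$ or $128$, and wider models use more heads. Which property of the data makes many heads necessary, and how many are saved by a larger $k$?

Most existing answers concern data with no low-dimensional structure. \citet{Bhojanapalli20} identified the rank bottleneck of small heads, and \citet{Sanford23} proved lower bounds by communication complexity. \citet{Amsel24} showed that nearest-neighbor retrieval on a high-dimensional sphere can require exponentially many low-rank heads, and \citet{Rajaraman26} counted heads for Boolean functions. In approximation theory, sums of $m$ functions of $k$ linear features approximate $\alpha$-smooth functions on a ball of $\R^D$ at the rate $m^{-\alpha/(D-k)}$ \citep{Maiorov99,Geuchen24}.

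For data on a $d$-dimensional manifold, feedforward networks \citep{Chen22} and transformers \citep{Havrilla24,Shi26} achieve rates governed by $d$. To allow for noise, \citet{Cloninger21} studied targets
\begin{equation}\label{eq:f}
f(x)=g(\pi_\M(x)),\qquad \dist(x,\M)\le r,
\end{equation}
where $\pi_\M$ is the nearest-point projection onto a manifold $\M\subset\R^D$ and $g$ is $\alpha$-H\"older. Estimators for this model are studied by \citet{Wu26} and \citet{Kokot26}. Our starting point is the work of \citet{Shen25}, who call $\M$ the task-level manifold. For $\alpha\le1$, they approximate $f$ to accuracy $\epsilon$ by a deep ReLU-attention transformer with $O(D\epsilon^{-d/\alpha})$ heads per block. They also observe that a pre-trained vision transformer removes input noise from its representations.

The head count in that construction has the same exponent with and without noise, and it comes with no lower bound. It therefore does not tell us what the noise costs, or what a network gains by removing it. Whether the number of heads should follow the intrinsic dimension has also been asked empirically \citep{Boya26}. This paper answers these questions for one attention layer with $k\ge d$.

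\medskip\noindent
{\bf The Head Count:} Accuracy $\epsilon$ requires resolving $\M$ at the scale $\epsilon^{-1/\alpha}$. We show that the number of heads is a power of the ratio of the noise level to this scale:
\begin{equation}\label{eq:law}
m=\epsilon^{o(1)}\Big(1+\frac{r}{\epsilon^{1/\alpha}}\Big)^{\rho(d,k)} .
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound, with softmax heads, for every smooth manifold and every $\alpha>0$. Theorem~\ref{thm:lower} gives the matching lower bound for generic manifolds, even if each head may apply an arbitrary function to its $k$ features.

\medskip\noindent
{\bf The Value of Head Dimension:} The exponent is explicit (Definition~\ref{def:rho}) and positive for every $k$. It does not improve at all between $k=d$ and $k=2d-2$, and it remains $(1-o(1))d$ while $k=o(d^2)$ (Proposition~\ref{prop:rho}). For the intrinsic dimension $25$ that \citet{Shen25} measure on ImageNet, $21.75\le\rho(25,64)\le24.75$.

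\medskip\noindent
{\bf The Benefit of Denoising:} For $k\ge2d+1$, clean inputs need one head. Noisy inputs need only $\epsilon^{-o(1)}$ heads if a first layer computes coordinates of $\pi_\M(x)$ (Theorem~\ref{thm:depth}). The polynomial cost in \eqref{eq:law} is thus the price of predicting from an input that has not been denoised.

\medskip
A head is constant along the kernel of its query matrix, so its local spectrum lies near a $k$-dimensional subspace. For $k=1$ this observation underlies the depth separation of \citet{Eldan16}. The local spectrum of $f$ lies near the tangent spaces of $\M$. We use these two facts to reduce the problem to covering the tangent directions of $\M$ by $k$-dimensional subspaces. The tangent vectors form a cone of dimension at most $2d$, so counting dimensions gives no obstruction once $k\ge2d$. What matters is the order of contact between a subspace and this cone, which is measured by a log canonical threshold. We find the extremal subspace by degenerating to monomials, an idea used for ideals by \citet{deFernex04}, and obtain a uniform real estimate by a tensor-power argument. Such thresholds also occur in singular learning theory \citep{Watanabe09}, where they concern the parameter space of a model.

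Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them from three building blocks. Section~\ref{sec:conc} discusses their scope. The building blocks are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $e_1,e_2,\dots$ for the standard basis vectors. A \emph{$k$-plane} is a $k$-dimensional linear subspace $V$, and $P_V$ is the orthogonal projection onto it.

\subsection{Manifold}

\begin{definition}[Reach and Tube]
Let $\M\subset\R^D$ be a compact smooth submanifold. Its reach $\tau$ is the largest number such that every point at distance less than $\tau$ from $\M$ has a unique nearest point $\pi_\M(x)$. The tube of radius $r$ is $\M_r=\{x:\dist(x,\M)\le r\}$. For $r>0$, $\mu_r$ is the uniform distribution on $\M_r$.
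\end{definition}

We regard the tangent space $T_z$ at $z\in\M$ as a linear subspace of $\R^D$. A \emph{chart} is a smooth embedding $\phi$ of a closed cube of $\R^d$ into $\M$. For a map $u$ of $t\in\R^d$, put
\[
\dot u(t,\theta)=\sum_{i=1}^d\theta_i\,\partial_iu(t).
\]
Thus $\dot\phi$ parametrizes tangent vectors. Given $k$, let
\[
J=2k+1,\qquad \Gamma=\{\beta\in\Z_{\ge0}^d:1\le|\beta|_1\le J\},\qquad \Psi(t)=(t^\beta)_{\beta\in\Gamma}\in\R^\Gamma .
\]

\begin{definition}[Nondegenerate Manifold]
The manifold $\M$ is \emph{$k$-nondegenerate} if there are a chart $\phi:[-1,1]^d\to\M$ and $c>0$ such that
\begin{equation}\label{eq:nondeg}
\Big|\sum_{i=0}^k\dot\phi(p_i)\Big|\ge c\,\Big|\sum_{i=0}^k\dot\Psi(p_i)\Big|
\qquad\text{for all }p_0,\dots,p_k\in[-1,1]^d\times\R^d .
\end{equation}
\end{definition}

In words, on one patch of $\M$, any $k+1$ tangent vectors are as linearly independent as those of the monomial map. Some such condition is needed for a lower bound, since one head suffices if $\M$ lies in a $k$-plane. The next lemma, proved in Appendix~\ref{app:compare}, shows that the condition is generic.

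\begin{lemma}[Genericity]\label{lem:generic}
Let $D\ge2d(k+1)$. Among the embeddings of a compact $d$-manifold in $\R^D$, those with $k$-nondegenerate image contain an open dense set in the $C^\infty$ topology.
\end{lemma}

\subsection{Attention Layer Class}

\begin{definition}[Attention Layer]
A softmax head of dimension $k$ with $\ell$ tokens is a function
\[
x\mapsto\sum_{i=1}^{\ell}v_i\,\frac{\exp(\langle Qx,K_i\rangle+b_i)}{\sum_{j=1}^\ell\exp(\langle Qx,K_j\rangle+b_j)},
\]
with query matrix $Q\in\R^{k\times D}$, keys $K_i\in\R^k$, positional biases $b_i\in\R$ and values $v_i\in\R$. The class $\mathcal T(m,k,\kappa)$ consists of the sums of at most $m$ such heads in which $\ell$ and the magnitudes of all parameters are at most $\kappa$.
\end{definition}

The input $x$ is the querying token. The tokens it attends to may be learned hidden tokens, a prompt, or in-context examples. Our lower bound holds for a larger class.

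\begin{definition}[Layer with Arbitrary Heads]
For $m\ge1$, the class $\mathcal R(m,k,\kappa)$ consists of the functions $\sum_{j=1}^mF_j(Q_jx)$, where $Q_j\in\R^{k\times D}$ is arbitrary and $F_j:\R^k\to[-\kappa,\kappa]$ is any Borel function.
\end{definition}

This class covers softmax, hardmax and ReLU heads with any number of tokens, as long as each head has output at most $\kappa$ on the tube. If the querying token also attends to itself, a head reads it through its query, key and value matrices. The layer, followed by a linear readout, then belongs to $\mathcal R(m,3k,\kappa)$.

\section{Head Complexity Theory}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Manifold]\label{as:m}
The set $\M\subset\R^D$ is a compact $d$-dimensional $C^\infty$ submanifold without boundary, and $1\le d\le k<D$. The noise level satisfies $0\le r\le q\tau$ for a fixed $q\in(0,1)$.
\end{assumption}

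\begin{assumption}[Target Function]\label{as:f}
The target is $f=g\circ\pi_\M$ with $\|g\|_{C^\alpha(\M)}\le1$, where $\alpha>0$. The norm is taken in a fixed finite atlas. It bounds the derivatives of order at most $\lceil\alpha\rceil-1$, and the H\"older seminorm of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones.
\end{assumption}

Constants may depend on $\M,D,k,q,\alpha$ and on the exponents fixed in a statement. They never depend on $\epsilon$, $r$ or $g$.

\subsection{The Exponent}

\begin{definition}[Head Exponent]\label{def:rho}
For $\Lambda,B\subset\Gamma$ and $a\in[0,\infty)^d$, let
\[
\val(\Lambda,a,B)=2|a|_1+\sum_{\beta\in B}\big(\one_{\beta\notin\Lambda}-\langle a,\beta\rangle\big),
\qquad
\rho(d,k)=\min_\Lambda\ \min_a\ \max_B\ \val(\Lambda,a,B).
\]
Here $\Lambda$ ranges over the $k$-element subsets of $\Gamma$ that contain $e_1,\dots,e_d$, and $B$ ranges over the bases of $\R^d$ contained in $\Gamma$.
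\end{definition}

For each $\Lambda$ this is a linear program with integer coefficients. The standard basis gives $\val=|a|_1$, so the minimum is attained and $\rho=\rho(d,k)$ is rational.

The three variables have a geometric meaning. The set $\Lambda$ lists the Taylor coefficients of $\M$ that a head reads. At angular resolution $\delta$, the head serves a patch with side lengths $\delta^{a_1},\dots,\delta^{a_d}$. The maximum over $B$ determines the fraction of tangent directions on that patch which the head captures.

\begin{proposition}\label{prop:rho}
We have $0<\rho(d,k)\le d$, and the following hold.
\begin{enumerate}
\item[(a)] $\rho(1,k)=1/k$.
\item[(b)] If $d\ge2$, then $\rho(d,k)=d$ for $k\le2d-2$, and $\rho(d,k)\le d-\frac14$ for $k\ge2d-1$.
\item[(c)] If $d\ge2$, then $\rho(d,k)\ge d-2(k-d)/(d-1)$.
\item[(d)] If $j\ge1$ and $k\ge\binom{d+j}{d}-1$, then $\rho(d,k)\le d/j$. For fixed $d$, $\rho(d,k)\sim d\,(d!\,k)^{-1/d}$ as $k\to\infty$.
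\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rho}.

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:m}, for every $\eta>0$ there are $A,\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0)$, $r\in[0,q\tau]$ and $f$ as in Assumption~\ref{as:f}, there is ${\rm T}\in\mathcal T(m,k,\epsilon^{-A})$ such that
\[
\sup_{x\in\M_r}|{\rm T}(x)-f(x)|\le\epsilon
\qquad\text{and}\qquad
m\le\epsilon^{-\eta}\big(1+r\epsilon^{-1/\alpha}\big)^{\rho(d,k)} .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:m}, let $\M$ be $k$-nondegenerate. For all $\eta,A>0$ there is $\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0)$ and $r\in(0,q\tau]$, there is $f$ as in Assumption~\ref{as:f} such that any $F\in\mathcal R(m,k,\epsilon^{-A})$ with $\|F-f\|_{L^2(\mu_r)}\le\epsilon$ must have
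\[
m\ge\epsilon^{\eta}\big(1+r\epsilon^{-1/\alpha}\big)^{\rho(d,k)} .
\]
\end{theorem}

Together these prove \eqref{eq:law} for both the uniform and the root mean square error. Since Theorem~\ref{thm:lower} applies to every element of the class, it also constrains every training procedure. Suppose an estimator with values in $\mathcal R(m,k,n^A)$ uses $n$ samples and attains, for all targets, the squared error $n^{-2\alpha/(2\alpha+d)+o(1)}$ obtained by \citet{Shen25}. Then
\[
m\ge n^{-o(1)}\big(1+r\,n^{1/(2\alpha+d)}\big)^{\rho(d,k)} .
\]

\subsection{Clean and Denoised Inputs}

\begin{theorem}\label{thm:depth}
Under Assumptions~\ref{as:m} and~\ref{as:f}, let $k\ge2d+1$ and $\eta>0$. There is $A>0$ such that the following hold for all small $\epsilon$.
\begin{enumerate}
\item[(a)] A single head in $\mathcal T(1,k,\epsilon^{-A})$ approximates $f$ within $\epsilon$ on $\M$.
\item[(b)] A composition ${\rm T}_2\circ{\rm T}_1$ approximates $f$ within $\epsilon$ on $\M_{q\tau}$. Here ${\rm T}_1:\R^D\to\R^{2d+1}$ is a layer with at most $\epsilon^{-\eta}$ heads in total and ${\rm T}_2$ is a single head. All heads have dimension $k$ and $\kappa=\epsilon^{-A}$.
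\end{enumerate}
\end{theorem}

Part (a) is a direct consequence of Whitney's embedding theorem, and part (b) is also elementary. Their role is the comparison with Theorem~\ref{thm:lower}: at a fixed noise level and any fixed head dimension $k\ge2d+1$, one layer needs superpolynomially more heads than two.

\section{Proof of Main Results}\label{sec:proof}

After translating and rescaling, we assume that $\M_\tau$ lies in the unit ball. Throughout, $\lambda$ is a large frequency comparable to $\epsilon^{-1/\alpha}$, and
\[
R=\lambda^{\nu},
\]
where $\nu\in(0,1/4)$ is fixed and small in terms of $\eta$. A quantity is \emph{negligible} if it is $O(\lambda^{-s})$ for every $s$. For a $k$-plane $V$ we write $x=(w,y)\in V\times V^\perp$.

\subsection{Building Blocks}

The first block realizes, with few heads, any function that varies slowly in the directions orthogonal to a $k$-plane.

\begin{lemma}[Building Heads]\label{lem:heads}
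Fix $A,s>0$ and let $\lambda$ be large.
\begin{enumerate}
\item[(a)] Let $F:\R^k\to\R$ be H\"older with a fixed exponent. Suppose that $\|F\|_\infty$, the H\"older constant of $F$ and $\|Q\|$ are at most $\lambda^A$. Then a head in $\mathcal T(1,k,\lambda^C)$ approximates $F(Qx)$ within $\lambda^{-s}$ for $|x|\le2$.
\item[(b)] Suppose that on $\{|x|\le2\}$ the function $H(w,y)$ is $\lambda^A$-Lipschitz and satisfies $|\partial_y^\gamma H|\le C_\gamma\lambda^AR^{|\gamma|_1}$ for every multi-index $\gamma$. Then a layer in $\mathcal T(CR^{2D}\log\lambda,k,\lambda^C)$ approximates $H$ within $\lambda^{-s}$ for $|x|\le1$.
\end{enumerate}
\end{lemma}

The other two blocks are geometric. Call a chart $\phi:[-3d,3d]^d\to\M$ \emph{flat} if $|P_{T_z}(z'-z'')|\ge\frac34|z'-z''|$ for all $z,z',z''$ in its image. Every chart with small enough image is flat.

\begin{proposition}[Covering]\label{prop:cover}
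Let $\phi$ be a flat chart and let $\delta>0$ be small. There is a family of at most $C\delta^{-\rho}\log(1/\delta)$ $k$-planes such that every unit tangent vector at a point of $\phi([-1,1]^d)$ is within $C\delta$ of one of them. Every plane $V$ in the family satisfies $|P_V(z'-z'')|\ge\frac12|z'-z''|$ on the image of $\phi$.
\end{proposition}

\begin{proposition}[Non-concentration]\label{prop:volume}
Let $\phi$ satisfy \eqref{eq:nondeg} and let $\nu>0$. There is $C$ such that for every $k$-plane $V$ and every $\delta\in(0,1)$,
\[
\operatorname{meas}\big\{(t,\theta)\in[-1,1]^d\times\Sph^{d-1}:\dist(\dot\phi(t,\theta),V)\le\delta\big\}\le C\delta^{\rho-\nu}.
\]
\end{proposition}

The propositions are proved in Appendix~\ref{app:geometry}, and Lemma~\ref{lem:heads} in Appendix~\ref{app:heads}. Proposition~\ref{prop:volume} is the main step.

\subsection{Proof of Theorem~\ref{thm:upper}}

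By a fixed partition of unity, we may assume that $g$ is supported in $\phi([-1,1]^d)$ for a flat chart $\phi$. Put $\lambda=C_0\epsilon^{-1/\alpha}$ and
\[
r'=\min\big\{\tau,\ R^2\max(r,\lambda^{-1})\big\}.
\]
For large $\lambda$ we have $r\le qr'$ and $r'\ge R^2/\lambda$.

\medskip\noindent$\bullet$ {\bf Locating the Spectrum}

\noindent
Fix $q<q_1<q_2<1$ and a smooth function $\chi$ equal to $1$ on $[0,q_1]$ and to $0$ on $[q_2,\infty)$. Let $G(x)=\chi(\dist(x,\M)/r')f(x)$, extended by zero. Let $\psi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $G_\lambda=G*\lambda^D\psi(\lambda\,\cdot)$.

Within distance $(q_1-q)R^2/\lambda$ of $\M_r$, the function $G$ agrees with $\chi(\dist(\cdot,\M)/\tau)f$, which has bounded $C^\alpha(\R^D)$ norm. The tail of the kernel beyond that distance is negligible, and all moments of $\psi$ of positive order vanish. Hence
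\begin{equation}\label{eq:moll}
|G_\lambda-f|\le C\lambda^{-\alpha}\quad\text{on }\M_r .
\end{equation}
In tubular coordinates, with $S_{z,u}$ the shape operator in the normal direction $u$,
\[
\widehat G(\xi)=\int_\M g(z)e^{-\ii\langle\xi,z\rangle}\int_{T_z^\perp}\chi(|u|/r')\det(I-S_{z,u})\,e^{-\ii\langle\xi,u\rangle}\,du\,dz .
\]
The determinant is a polynomial in $u$ with bounded coefficients. Integration by parts bounds the inner integral by $C_s(1+r'\dist(\xi,T_z))^{-s}$ for every $s$. So $\widehat G(\xi)$ is negligible unless $\xi$ is within $R/r'$ of $T_z$ for some $z$ in the support of $g$.

Apply Proposition~\ref{prop:cover} with $\delta=1/(\lambda r')\le R^{-2}$. It gives planes $V_1,\dots,V_N$ with
\begin{equation}\label{eq:N}
N\le C(\lambda r')^\rho\log\lambda\le CR^{2d}(1+\lambda r)^\rho\log\lambda .
\end{equation}
Every non-negligible frequency with $|\xi|\le\lambda$ lies within $CR/r'$ of some $V_j$. Assign it to the first such plane, split the Fourier inversion integral accordingly, and take real parts. Up to a negligible error, $G_\lambda=\sum_{j=1}^NG_j$. In the coordinates $(w,y)$ of $V_j$,
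\begin{equation}\label{eq:Gj}
|\partial_y^\gamma G_j|+\lambda^{-1}|\nabla\partial_y^\gamma G_j|\le C_\gamma\lambda^D(R/r')^{|\gamma|_1}\quad\text{on }\R^D .
\end{equation}

\medskip\noindent$\bullet$ {\bf Using the Thinness of the Tube}

\noindent
If $r'=\tau$, then $H_j=G_j$ satisfies the hypothesis of Lemma~\ref{lem:heads}(b), and nothing more is needed. Otherwise $r\le r'/R^2$, and we modify $G_j$ as follows.

By the last assertion of Proposition~\ref{prop:cover}, the image of $\phi$ lies in the graph $y=Y(w)$ of a Lipschitz map defined on a subset of $V_j$. Extend $Y$ to $V_j$, keeping its supremum and its Lipschitz constant bounded by $C$. If $x\in\M_r$ and $\pi_\M(x)$ is in the image of $\phi$, then $|y-Y(w)|\le Cr$. For a fixed large $n$, let
\[
\widetilde G_j(w,y)=\sum_{|\gamma|_1<n}\frac{\partial_y^\gamma G_j(w,Y(w))}{\gamma!}\,(y-Y(w))^\gamma .
\]
By \eqref{eq:Gj} and Taylor's theorem, $|G_j-\widetilde G_j|\le C\lambda^DR^{-n}$ at all such $x$.

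Fix a smooth $\zeta:\R^D\to[0,1]$ such that, for $x\in\M_{q\tau}$, $\zeta(x)=1$ if $\pi_\M(x)\in\phi([-1,1]^d)$ and $\zeta(x)=0$ if $\pi_\M(x)$ is outside the image of $\phi$. Then $f=\zeta f$ on $\M_r$. Put $H_j=\zeta\widetilde G_j$. The function $\widetilde G_j$ is a polynomial in $y$ of fixed degree, whose coefficients have supremum and Lipschitz constant at most $\lambda^C$. Hence $H_j$ satisfies the hypothesis of Lemma~\ref{lem:heads}(b).

\medskip\noindent$\bullet$ {\bf Counting the Heads}

\noindent
In both cases, \eqref{eq:moll} gives $|f-\sum_jH_j|\le C\lambda^{-\alpha}$ on $\M_r$ when $n$ is large enough. Apply Lemma~\ref{lem:heads}(b) to every $H_j$ with $s=\alpha+d+1$. The total error is at most $C\lambda^{-\alpha}\le\epsilon$ for large $C_0$. By \eqref{eq:N}, the number of heads is at most
\[
CR^{2D+2d}(1+\lambda r)^\rho\log^2\lambda .
\]
Taking $\nu$ small proves the theorem. \qed

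\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h=C_0\epsilon^{1/\alpha}$ and $\lambda=1/h$. If $r<R^3h$, the asserted bound is at most $1$ when $\nu$ is small. We therefore assume $r\ge R^3h$.

\medskip\noindent$\bullet$ {\bf A Target with Evenly Spread Spectrum}

\noindent
Let $\phi$ satisfy \eqref{eq:nondeg}, and fix a nonzero $\psi\in C_c^\infty((-\frac12,\frac12)^d)$. For $i\in\Z^d$ with $hi\in[-\frac12,\frac12]^d$, put $z_i=\phi(hi)$ and
\[
f_i(x)=\psi\big(h^{-1}\phi^{-1}(\pi_\M(x))-i\big),\qquad f=h^\alpha\sum_i\sigma_if_i ,
\]
where $f_i$ is zero when $\pi_\M(x)$ is outside the chart, and $\sigma_i=\pm1$. The supports are disjoint. After multiplying $\psi$ by a small constant, $f$ satisfies Assumption~\ref{as:f} for every choice of signs.

Take a maximal $r/4$-separated set $\{x_l\}\subset\M$. Let $\chi_l(x)=\chi((x-x_l)/r)$, where $\chi$ is a smooth cutoff supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. These windows are supported in $\M_r$, have bounded overlap, and satisfy $\sum_l\chi_l^2\ge1$ on $\M_{r/4}$. With $\mathcal E=h^{2\alpha}r^{D-d}$, it follows that
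\begin{equation}\label{eq:energy}
\sum_l\|\chi_lf\|_2^2\ge c\,\mathcal E,\qquad \sum_l\|\nabla(\chi_lf)\|_2^2\le C\lambda^2\mathcal E .
\end{equation}

For each $i$, only $O(1)$ of the products $\chi_lf_i$ are nonzero. Write $x=z_i+hw+ry$ with $w\in T_{z_i}$ and $y\in T_{z_i}^\perp$. On the support of $\chi_lf_i$ we have $|w|+|y|\le C$, because tangent spaces turn by $O(h)$ across the support of the bump. The smooth map $\phi^{-1}\circ\pi_\M$ equals $hi$ when $w=0$. Hence all derivatives of $\chi_lf_i$ with respect to $(w,y)$ are bounded uniformly, and for every $s$,
\begin{equation}\label{eq:plate}
|\widehat{\chi_lf_i}(\xi)|\le C_sh^dr^{D-d}\big(1+h|P_{T_{z_i}}\xi|+r\dist(\xi,T_{z_i})\big)^{-s}.
\end{equation}

For any fixed $s$, the signs can be chosen so that
\begin{equation}\label{eq:signs}
|\widehat{\chi_lf}(\xi)|^2\le Ch^{2\alpha}\log\lambda\sum_i|\widehat{\chi_lf_i}(\xi)|^2+\lambda^{-s}
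\qquad\text{for all $l$ and all }|\xi|\le R\lambda .
\end{equation}
Indeed, both sides are $\lambda^C$-Lipschitz in $\xi$, so it suffices to check the inequality without the last term at polynomially many pairs $(l,\xi)$. For independent uniform signs, this follows from Hoeffding's inequality and a union bound. Fix such signs, with $s$ large.

\medskip\noindent$\bullet$ {\bf The Energy Visible to $m$ Heads}

\noindent
Let $F=\sum_jF_j(Q_j\,\cdot)\in\mathcal R(m,k,\epsilon^{-A})$, and let $V_j$ be a $k$-plane containing the rows of $Q_j$. Let $\Omega$ be the set of $\xi$ with $|\xi|\le R\lambda$ that lie within $R/r$ of some $V_j$. Substituting $\xi=\theta/h+\omega/r$ in \eqref{eq:plate} and using \eqref{eq:signs}, we get
\[
\sum_l\int_\Omega|\widehat{\chi_lf}|^2\le C\mathcal E\log\lambda\cdot h^d\sum_i\int_{T_{z_i}}\int_{T_{z_i}^\perp}\frac{\one_\Omega(\theta/h+\omega/r)}{(1+|\theta|+|\omega|)^{D+1}}\,d\omega\,d\theta+o(\mathcal E).
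\]
Consider the normalized sum $h^d\sum_i\iint$ on the right. The region where $|\theta|<1/R$ or $|\omega|>R$ contributes $O(1/R)$. In the remaining region, if $\xi$ is within $R/r$ of $V_j$, then
\[
\dist(\theta/|\theta|,V_j)\le\delta:=2R^2h/r .
\]
Moving the base point within its grid cell changes this distance by $O(h)=O(\delta)$. So, after integrating over $\omega$ and $|\theta|$, Proposition~\ref{prop:volume} bounds the contribution of each plane by $C\delta^{\rho-\nu}$. Therefore
\begin{equation}\label{eq:seen}
\sum_l\int_\Omega|\widehat{\chi_lf}|^2\le C\mathcal E\log\lambda\,\big(R^{-1}+m\delta^{\rho-\nu}\big)+o(\mathcal E).
\end{equation}

\medskip\noindent$\bullet$ {\bf The Remaining Energy Is Error}

\noindent
Suppose $m\delta^{\rho-\nu}\le1/R$, so that in particular $m\le\lambda^C$. Then \eqref{eq:seen} is $o(\mathcal E)$. By \eqref{eq:energy}, the frequencies $|\xi|>R\lambda$ carry energy $O(R^{-2}\mathcal E)$. Hence $\Omega'=\{|\xi|\le R\lambda\}\setminus\Omega$ carries energy at least $c\,\mathcal E$.

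The $j$-th head is constant along $V_j^\perp$. Integrating by parts in those directions shows that the Fourier transform of $\chi_lF_j(Q_j\,\cdot)$ is at most $C_s\epsilon^{-A}(1+r\dist(\xi,V_j))^{-s}$ for every $s$. So $\widehat{\chi_lF}$ is negligible on $\Omega'$. Since $\M_r$ has volume $O(r^{D-d})$, Plancherel's theorem gives
\[
Cr^{D-d}\|F-f\|_{L^2(\mu_r)}^2\ge\sum_l\|\chi_l(F-f)\|_2^2\ge c\,\mathcal E .
\]
Thus the error is at least $ch^\alpha$, which exceeds $\epsilon$ for large $C_0$. Consequently, an error of at most $\epsilon$ forces
\[
m>R^{-1}\delta^{\nu-\rho}\ge cR^{-2d-2}(r/h)^\rho .
\]
Taking $\nu$ small proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}

By Whitney's theorem, a generic orthogonal projection $W:\R^D\to\R^{2d+1}$ restricts to a smooth embedding of $\M$. Hence $g(z)=\tilde g(Wz)$, where $\tilde g$ is H\"older on $W\M$ with exponent $\alpha'=\min(\alpha,1)$. Extend $\tilde g$ to a bounded $\alpha'$-H\"older function on $\R^{2d+1}$. Lemma~\ref{lem:heads}(a) proves part (a). It also gives a head ${\rm T}_2$ within $\epsilon/2$ of $\tilde g$ on the ball of radius $2$.

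The map $W\pi_\M$ on $\M_{q\tau}$ extends to a smooth $2\pi$-periodic map on $\R^D$. Truncating its Fourier series at frequency $R$ gives a negligible error. Each of the $O(R^D)$ remaining terms depends on one linear feature, so Lemma~\ref{lem:heads}(a) applies to it. This gives a layer ${\rm T}_1$ with $O(R^D)$ heads that is within $c\epsilon^{1/\alpha'}$ of $W\pi_\M$. Since $f=\tilde g\circ W\pi_\M$, part (b) follows for small $c$ and $\nu$. \qed

\section{Conclusion and Discussion}\label{sec:conc}

We determined the number of heads that one attention layer needs on a noisy task-level manifold, jointly in the accuracy, the noise level and the head dimension $k\ge d$. Polynomially many heads become necessary exactly when the noise exceeds the required resolution by a power of $1/\epsilon$. Larger heads reduce this cost slowly, whereas a denoising layer reduces it to a subpolynomial one.

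The results count heads. The construction uses polynomially many tokens, and we do not claim that its total number of parameters is optimal. The factors $\epsilon^{o(1)}$ depend on $\M$ and $D$. Our manifolds are smooth, which is a stronger assumption than the positive reach required by \citet{Shen25}. It remains open to find the joint trade-off between heads and tokens, to treat manifolds of finite smoothness, and to decide whether unbounded values can lower the exponent.

\appendix

\section{Comparison with the Monomial Map}\label{app:compare}

The next lemma reduces both geometric propositions to statements about $\Psi$.

\begin{lemma}[Comparison]\label{lem:compare}\leavevmode
\begin{enumerate}
\item[(a)] Let $U\subset[-1,1]^d$ be a cube and let $u:U\to\R^D$ be smooth. With $C$ independent of $U$ and $u$,
\[
\Big|\sum_{i=0}^k\dot u(p_i)\Big|\le C\|u\|_{C^J(U)}\Big|\sum_{i=0}^k\dot\Psi(p_i)\Big|\qquad\text{for all }p_0,\dots,p_k\in U\times\R^d .
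\]
\item[(b)] Let $u,v$ be smooth maps on $U$ with $|\sum_{i=0}^k\dot u(p_i)|\le C_1|\sum_{i=0}^k\dot v(p_i)|$ for all such tuples. Let $E\subset U\times\Sph^{d-1}$. If $\dot v(E)$ lies within $\delta$ of a $k$-plane, then $\dot u(E)$ lies within $(2k+1)C_1\delta$ of a subspace of dimension at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the base point of every $p_i$ twice, to get nodes $x_0,\dots,x_J$. The Kergin interpolant \citep{Kergin80,MM80} is
\[
t\mapsto\sum_{l=0}^J\int_{\Delta_l}D^lu(s_0x_0+\dots+s_lx_l)[t-x_0,\dots,t-x_{l-1}]\,ds ,
\]
where $\Delta_l$ is the standard simplex with total mass $1/l!$. It is a polynomial of degree at most $J$, and it has the same value and gradient as $u$ at every repeated node. By the formula, it equals a constant plus $L\Psi$ for a matrix $L$ with $\|L\|\le C\|u\|_{C^J(U)}$. So $\dot u(p_i)=L\dot\Psi(p_i)$ for all $i$.

(b) Let $V$ be the given plane, and let $n\le k$ be the dimension of the span of $P_V\dot v(E)$. Choose $p_1,\dots,p_n\in E$ such that the vectors $P_V\dot v(p_i)$ span at least half the largest possible $n$-volume. By Cramer's rule, every $p\in E$ has $P_V\dot v(p)=\sum_ic_iP_V\dot v(p_i)$ with $|c_i|\le2$. Hence $|\dot v(p)-\sum_ic_i\dot v(p_i)|\le(2k+1)\delta$. Both $\dot u$ and $\dot v$ are linear in $\theta$, so the coefficients can be absorbed into the $p_i$. The hypothesis then gives $|\dot u(p)-\sum_ic_i\dot u(p_i)|\le(2k+1)C_1\delta$.
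\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $\mathcal S\subset\R^\Gamma$ be the closure of the set of sums $\sum_{i=0}^k\dot\Psi(p_i)$. It is a semialgebraic cone of dimension at most $2d(k+1)$. Its unit vectors therefore form a compact semialgebraic set of dimension less than $D$. Annihilating a given unit vector imposes $D$ independent linear conditions on a matrix $L:\R^\Gamma\to\R^D$. Hence the matrices that annihilate some unit vector of $\mathcal S$ form a closed set of measure zero. Every other matrix satisfies $|L\sigma|\ge c|\sigma|$ on $\mathcal S$ for some $c>0$.

Fix local coordinates at one point of the manifold. Write an embedding as $\phi(t)=\phi(0)+L\Psi(t)+u(t)$, where $u$ is the Taylor remainder. The matrix $L$ depends continuously on the embedding and can be perturbed arbitrarily using a cutoff function. So $|L\sigma|\ge c|\sigma|$ holds on $\mathcal S$ for an open dense set of embeddings. On $[-b,b]^d$ we have $\|u\|_{C^J}=O(b)$. For small $b$, Lemma~\ref{lem:compare}(a) then gives \eqref{eq:nondeg} on this cube. Rescaling the cube to $[-1,1]^d$ multiplies $\Psi$ by an invertible diagonal matrix, which only changes the constant.
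\end{proof}

\section{Proof of Propositions~\ref{prop:cover} and~\ref{prop:volume}}\label{app:geometry}

Both proofs use the following identity. For any $d$ exponents forming the rows of a matrix $B$,
\begin{equation}\label{eq:det}
\det(\nabla t^\beta)_{\beta\in B}=\det(B)\,\frac{\prod_{\beta\in B}t^\beta}{t_1\cdots t_d}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cover}}

\noindent$\bullet$ {\bf Choice of the Parameters}

\noindent
We claim that there are an optimal pair $(\Lambda,a)$ in Definition~\ref{def:rho} and a maximizing basis $B$ with $B\cap\Lambda\ne\emptyset$. If $\rho=d$, take $a=(1,\dots,1)$. Every summand $\one_{\beta\notin\Lambda}-\langle a,\beta\rangle$ is then at most $-1$, so the standard basis is maximizing, with value $d$.

If $\rho<d$, take any optimal pair. A basis disjoint from $\Lambda$ has value $d$ plus a linear function of $a$. If that basis is maximizing, the linear function is negative at $a$. So if all maximizing bases were disjoint from $\Lambda$, a slight dilation of $a$ would lower the maximum. This is impossible, and the claim follows.

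\medskip\noindent$\bullet$ {\bf One Plane That Captures Many Directions}

\noindent
Let $t_i\in[\delta^{a_i}/2,\delta^{a_i}]$ for all $i$, and put $n_\beta=\delta^{-\one_{\beta\notin\Lambda}}\nabla t^\beta$. By \eqref{eq:det}, for every basis $B'\subset\Gamma$,
\[
|\det(n_\beta)_{\beta\in B'}|\asymp\delta^{|a|_1-\val(\Lambda,a,B')},
\]
and the determinant vanishes for linearly dependent exponents. So $B$ maximizes this determinant up to a constant. By Cramer's rule, every $n_\beta$ with $\beta\in\Gamma$ is a combination of $(n_\beta)_{\beta\in B}$ with bounded coefficients.

The set $\{\theta:\frac12\le\langle n_\beta,\theta\rangle\le1\text{ for all }\beta\in B\}$ has volume at least $c\delta^{\rho-|a|_1}$. On it, $|\langle n_\beta,\theta\rangle|\le C$ for every $\beta\in\Gamma$. Thus $\dot\Psi(t,\theta)$ is within $C\delta$ of the coordinate plane $\R^\Lambda$. Moreover $|\theta|\le C$ because $\Lambda$ contains every $e_i$, and $|\theta|\ge c$ because $B$ meets $\Lambda$.

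Normalize $\theta$ and integrate over $t$. We obtain a set $E\subset[-1,1]^d\times\Sph^{d-1}$ of measure at least $c\delta^\rho$ such that $\dot\Psi(E)$ is within $C\delta$ of $\R^\Lambda$. We add $\{0\}\times\Sph^{d-1}$ to $E$, which is allowed since $\dot\Psi(0,\theta)\in\R^\Lambda$.

\medskip\noindent$\bullet$ {\bf Random Copies}

\noindent
Choose $t^0\in[-2d,2d]^d$ and an orthogonal matrix $O$ uniformly at random. The maps $t\mapsto\phi(t^0+Ot)$ are uniformly bounded in $C^J([-1,1]^d)$. By Lemma~\ref{lem:compare}, $\dot\phi$ sends the copy
\[
\{(t^0+Ot,O\theta):(t,\theta)\in E\}
\]
to within $C\delta$ of a $k$-plane $V$. In particular, all unit vectors of $T_{\phi(t^0)}$ are within $C\delta$ of $V$. Since $\phi$ is flat, this gives the last assertion of the proposition for small $\delta$.

A fixed point of $[-1,1]^d\times\Sph^{d-1}$ belongs to the random copy with probability at least $c\delta^\rho$. By a union bound, $C\delta^{-\rho}\log(1/\delta)$ independent copies cover a $\delta$-net of size $O(\delta^{1-2d})$ with positive probability. The proposition follows because $\dot\phi$ is Lipschitz and $|\dot\phi(t,\theta)|\asymp|\theta|$. \qed

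\subsection{Log Canonical Thresholds}

For a polynomial map $F:\mathbb C^n\to\mathbb C^{n'}$ and a point $p$, let $\lct_p(F)$ be the supremum of the $c\ge0$ such that $|F|^{-2c}$ is integrable near $p$. It depends only on the ideal generated by the components of $F$, and it cannot decrease when that ideal is enlarged. It is invariant under local biholomorphisms. We use three known results.

\begin{enumerate}
\item[(F1)] \emph{Semicontinuity} \citep[Theorem 0.2 and Lemma 3.2]{DK01}. Let $F_\sigma(p)$ be jointly holomorphic in $p$ and a parameter $\sigma$. Let $K$ be compact, and suppose $c<\lct_p(F_{\sigma_0})$ for all $p\in K$. Then $\int_U|F_\sigma|^{-2c}$ is bounded for $\sigma$ near $\sigma_0$, for some neighborhood $U$ of $K$. In particular, $\lct_p(F_\sigma)$ is lower semicontinuous in $\sigma$.

\item[(F2)] \emph{Real points} \citep[see][]{Saito07}. If $F$ has real coefficients and $|F|^{-2c}$ is integrable on a complex neighborhood of a real point, then $|F|^{-c}$ is integrable on a real neighborhood of it. This follows from a log resolution defined over $\R$. If $F$ and the Jacobian vanish to orders $a_i$ and $b_i$ along the divisors above the point, complex integrability gives $ca_i<b_i+1$ for all $i$. The same inequalities give real integrability.

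\item[(F3)] \emph{Fixed point theorem} \citep[Theorem 10.4]{Borel91}. A connected solvable complex linear algebraic group acting algebraically on a nonempty projective variety has a fixed point.
\end{enumerate}

Let $\mathcal P$ be the complex span of the monomials $t^\beta$, $\beta\in\Gamma$. For a subspace $I\subset\mathcal P$, let $c(I)$ be the log canonical threshold at $(t,\theta)=(0,0)$ of the ideal generated by $\{\dot u:u\in I\}$.

\begin{lemma}[Extremal Threshold]\label{lem:lct}
Every subspace $I\subset\mathcal P$ of codimension $k$ has $c(I)\ge\rho(d,k)$.
\end{lemma}

\begin{proof}
For $\Lambda\subset\Gamma$ with $k$ elements, let $I_\Lambda$ be the span of the $t^\beta$ with $\beta\in\Gamma\setminus\Lambda$.

\medskip\noindent$\bullet$ {\bf Reduction to Monomials}

\noindent
By (F1), $c(\cdot)$ is lower semicontinuous on the Grassmannian. It is invariant under the torus of invertible diagonal substitutions in $t$. By (F3), the closure of the orbit of $I$ contains a fixed point of the torus. Here the Zariski and Euclidean closures of an orbit agree. Distinct monomials have distinct characters, so this fixed point is some $I_\Lambda$. Therefore $c(I)\ge c(I_\Lambda)$.

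\medskip\noindent$\bullet$ {\bf Placing the Linear Exponents in $\Lambda$}

\noindent
Let $\mathcal N$ be the space of polynomials all of whose terms have degree greater than $J$. Define $\tilde c(I)$ like $c(I)$, using all $u\in I+\mathcal N$. By Hilbert's basis theorem this adds a fixed finite list of generators, so $\tilde c$ is also lower semicontinuous.

We claim that $\tilde c(I_\Lambda)=c(I_\Lambda)$ for every $\Lambda$. If $|\beta|_1\ge2k+2$, choose a chain $0<\beta^1<\dots<\beta^{2k+1}<\beta$ in the coordinatewise order. At most $k$ of the $\beta^i$ and at most $k$ of the $\beta-\beta^i$ lie in $\Lambda$. So $t^\beta$ is a product of two nonconstant monomials with exponents outside $\Lambda$. By the Leibniz rule and induction on the degree, the added generators already lie in the original ideal. This proves the claim.

Now consider the group of $J$-jets of maps $\sigma:(\mathbb C^d,0)\to(\mathbb C^d,0)$ with invertible upper triangular linear part. It is connected and solvable, and it acts on $\mathcal P$ by substitution modulo $\mathcal N$. We have
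\[
\dot{(u\circ\sigma)}(t,\theta)=\dot u\big(\sigma(t),D\sigma(t)\theta\big),
\]
and the change of variables on the right is a local biholomorphism. Substitution maps $\mathcal N$ into itself. Hence no group element decreases $\tilde c$, and by taking inverses $\tilde c$ is invariant.

By (F3), the closure of the orbit of $I_\Lambda$ contains a fixed point. The group contains the torus, so this point is some $I_{\Lambda'}$. Suppose $e_i\notin\Lambda'$, that is, $t_i\in I_{\Lambda'}$. The substitutions $t_i\mapsto t_i+t^\beta$ show that $I_{\Lambda'}$ contains every nonlinear monomial of $\mathcal P$. Then $k\le d-1$, a contradiction. Thus $\Lambda'$ contains $e_1,\dots,e_d$, and
\[
c(I)\ge c(I_\Lambda)=\tilde c(I_\Lambda)\ge\tilde c(I_{\Lambda'})=c(I_{\Lambda'}).
\]

\medskip\noindent$\bullet$ {\bf The Monomial Case}

\noindent
Let $\delta\in(0,\frac12)$. In the unit polydisc of $\mathbb C^{2d}$, consider the set where $|\dot\Psi_\beta(t,\theta)|\le\delta$ for all $\beta\in\Gamma\setminus\Lambda'$. On it, $|\dot\Psi_\beta|\le C\delta^{\one_{\beta\notin\Lambda'}}$ for every $\beta\in\Gamma$.

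Fix $t$ with nonzero coordinates and write $|t_i|=\delta^{a_i}$. By Definition~\ref{def:rho}, some basis $B$ has $\val(\Lambda',a,B)\ge\rho$. By \eqref{eq:det}, the $d$ linear constraints indexed by $B$ confine $\theta$ to a set of volume at most
\[
C\delta^{2(\val(\Lambda',a,B)-|a|_1)}\le\frac{C\delta^{2\rho}}{|t_1\cdots t_d|^2}.
\]
Integrate this bound over the region where all $|t_i|\ge\delta^\rho$. The rest of the polydisc has volume $O(\delta^{2\rho})$. The whole set therefore has volume $O(\delta^{2\rho}\log^d(1/\delta))$. Summing over dyadic $\delta$ gives $c(I_{\Lambda'})\ge\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:volume}}

By \eqref{eq:nondeg} and Lemma~\ref{lem:compare}(b), it suffices to prove the estimate for $\dot\Psi$ and $k$-planes of $\R^\Gamma$. Let $\mathcal K$ be the compact set of real $(|\Gamma|-k)\times|\Gamma|$ matrices with orthonormal rows, and let $n$ be the number of entries of such a matrix. The distance from $\dot\Psi$ to a $k$-plane is $|W_0\dot\Psi|$ for some $W_0\in\mathcal K$. Put $X=[-1,1]^d\times\{|\theta|\le1\}$. By linearity in $\theta$, it is enough to bound the volume of
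\[
E=\{p\in X:|W_0\dot\Psi(p)|\le\delta\}
\]
uniformly in $W_0$. Applying (F2) to each plane separately would not give uniformity, so we treat the plane as an additional variable.

Fix $0<c<\rho$. The components of $W_0\Psi$ span a subspace of $\mathcal P$ of codimension $k$. The translations $u\mapsto u(t^0+\cdot)-u(t^0)$ are automorphisms of $\mathcal P$. So Lemma~\ref{lem:lct} gives $\lct_{(t^0,0)}(W_0\dot\Psi)\ge\rho$ for every $t^0$. By (F1) and homogeneity in $\theta$, there is a complex neighborhood $U$ of $X$ such that $\int_U|W\dot\Psi|^{-2c}$ is bounded for all complex $W$ near $W_0$.

For an integer $s\ge1$, consider the single polynomial map
\[
F(W,p_1,\dots,p_s)=\big(W\dot\Psi(p_1),\dots,W\dot\Psi(p_s)\big).
\]
It satisfies $|F|^{-2sc}\le\prod_i|W\dot\Psi(p_i)|^{-2c}$. By Fubini's theorem, $|F|^{-2sc}$ is integrable on a complex neighborhood of every point of $\mathcal K\times X^s$. By (F2) and compactness, $|F|^{-sc}$ is integrable on a fixed real neighborhood of $\mathcal K\times X^s$.

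For small $\delta$, that neighborhood contains $\{\|W-W_0\|\le\delta\}\times E^s$, on which $|F|\le C\delta$. Markov's inequality gives
\[
\delta^n\operatorname{vol}(E)^s\le C\delta^{sc},
\]
with $C$ independent of $W_0$. Hence $\operatorname{vol}(E)\le C\delta^{c-n/s}$. Choose $c$ and $s$ so that $c-n/s\ge\rho-\nu$. For $\delta$ bounded away from zero, the estimate holds after enlarging $C$. \qed

\section{Proof of Lemma~\ref{lem:heads}}\label{app:heads}

(a) We use the softmax partition of unity, as in \citet{Shi26}. Let $\{w_i\}_{i=1}^\ell$ be a $\varsigma$-net of the ball of radius $2\lambda^A$ in $\R^k$, with $\ell\le(C\lambda^A/\varsigma)^k$. Put
\[
K_i=2\varsigma^{-3}w_i,\qquad b_i=-\varsigma^{-3}|w_i|^2,\qquad v_i=F(w_i).
\]
The attention weights are proportional to $\exp(-\varsigma^{-3}|Qx-w_i|^2)$. The tokens with $|Qx-w_i|>2\varsigma$ have total weight at most $\ell e^{-3/\varsigma}$. For the other tokens, $|v_i-F(Qx)|$ is bounded by H\"older continuity. Taking $\varsigma$ to be a sufficiently large negative power of $\lambda$ proves (a).

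\medskip
(b) Multiply $H$ by a fixed cutoff that is supported in $\{|x|<2\}$ and equals $1$ on the unit ball. Then convolve in $w$ with a Schwartz kernel of integral one and bandwidth $L=\lambda^{A+s+1}$. This changes $H$ by $O(\lambda^{-s-1})$ on the unit ball. Writing $\xi=(\xi',\xi'')\in V\times V^\perp$, the result is
\[
\int_{|\xi'|\le L}a(\xi)e^{\ii\langle\xi,x\rangle}\,d\xi,
\qquad |a(\xi)|\le C_p\lambda^A(1+|\xi''|/R)^{-p}\quad\text{for every }p .
\]
The part with $|\xi''|>R^2$ is negligible. We express each remaining wave using a common small family of query matrices.

Let $b\in[1,2]$. Multiply $e^{\ii\langle\xi'',y\rangle}$ by a cutoff that is supported in $\{|y|<\frac32\}$ and equals $1$ for $|y|\le1$. Expanding in a Fourier series of period $2\pi/b$ gives, for $|y|\le1$,
\[
e^{\ii\langle\xi'',y\rangle}=\sum_{n\in\Z^{D-k}}c_n(b,\xi'')\,e^{\ii b\langle n,y\rangle},\qquad |c_n|\le C_p(1+|bn-\xi''|)^{-p}.
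\]
The terms with $|n|>2R^2$ are negligible.

Suppose some coordinate of $\xi'$ has magnitude at least $1$, and let $\xi'_j$ be the first one. Choose a sign and an integer $l\in[0,\log_2L]$ such that $b=\pm2^{-l}\xi'_j\in[1,2)$. Then
\[
\langle\xi',w\rangle+b\langle n,y\rangle=\langle\xi',Qx\rangle,\qquad Qx=w\pm2^{-l}\langle n,y\rangle e_j .
\]
As $\xi$ and $n$ vary, only $O(R^{2(D-k)}\log\lambda)$ matrices $Q$ occur.

If all coordinates of $\xi'$ have magnitude less than $1$, use the same expansion in all $D$ variables with $b=1$. Up to a negligible error, only the $O(R^{2D})$ waves $e^{\ii\langle n,x\rangle}$ with $|n|\le2R^2$ occur, and each depends on one linear feature.

Integrate over $\xi$, group the terms by their query matrix, and take real parts. This approximates $H$ within $O(\lambda^{-s-1})$ by a sum of $O(R^{2D}\log\lambda)$ functions $F_Q(Qx)$. Each $F_Q$ has supremum and Lipschitz constant at most $\lambda^C$. Applying (a) to each of them, with a larger value of $s$, completes the proof. \qed

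\section{Proof of Proposition~\ref{prop:rho}}\label{app:rho}

Call $\one_{\beta\notin\Lambda}-\langle a,\beta\rangle$ the \emph{weight} of $\beta$. Taking $a=0$ gives $\rho\le d$. The standard basis has positive value if $a\ne0$, and a basis not contained in $\Lambda$ has positive value if $a=0$. So $\rho>0$.

\medskip
(a) Let $d=1$, and let $n$ be the smallest element of $\Gamma\setminus\Lambda$. Then $2\le n\le k+1$, and the maximum over $B$ is $\max\{a,\,1-(n-2)a\}$. Its minimum over $a$ is $1/(n-1)$. The best choice is $n=k+1$.

\medskip
(c) Identify $e_i+e_j$ with an edge of the complete graph on $\{1,\dots,d\}$, and $2e_i$ with a loop. Suppose $B$ is a union of vertex-disjoint loops and odd cycles that covers all vertices. Then $B$ is a basis and $\sum_{\beta\in B}\beta=(2,\dots,2)$. Hence, for every $a$,
\begin{equation}\label{eq:cycle}
\val(\Lambda,a,B)=d-|B\cap\Lambda| .
\end{equation}
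For odd $d$, take a uniformly random Hamilton cycle. For even $d\ge4$, take a random loop and a random Hamilton cycle on the other vertices. For $d=2$, take both loops. Each edge or loop occurs with probability at most $2/(d-1)$, and $\Lambda$ contains at most $k-d$ of them. Taking expectations in \eqref{eq:cycle} proves (c).

\medskip
(b) Let $k\le2d-2$, and call the edges and loops in $\Lambda$ forbidden. There are at most $d-2$ of them. By \eqref{eq:cycle}, it suffices to find a cover that avoids them. If no loop is forbidden, use all loops. Otherwise $d\ge3$ and at most $d-3$ edges are forbidden.

A graph on $n\ge3$ vertices is Hamiltonian if the degrees of any two nonadjacent vertices sum to at least $n$ \citep{Ore60}. This condition holds for the complete graph with at most $n-3$ edges removed, which settles odd $d$.

For even $d$, we need a vertex with an allowed loop such that the other vertices span at most $d-4$ forbidden edges. If there are at most $d-4$ forbidden edges in total, any vertex with an allowed loop will do. Otherwise exactly $d-3\ge1$ edges and one loop are forbidden, and we take an endpoint of a forbidden edge whose loop is allowed. Use this loop together with a Hamilton cycle on the other vertices. Thus $\rho=d$.

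For $k\ge2d-1$, choose $\Lambda$ to contain $e_1+e_j$ for $1\le j\le d-1$, and take $a=(\frac12,\frac34,\dots,\frac34)$. The weight of $e_1+e_d$ is at most $-\frac14$, and every other weight is at most $-\frac12$. So every basis has value at most
\[
1+\tfrac32(d-1)-\tfrac14-\tfrac12(d-1)=d-\tfrac14 .
\]

\medskip
(d) Choose $\Lambda$ to contain all exponents with $1\le|\beta|_1\le j$, and take $a=(1/j,\dots,1/j)$. Every weight is at most $-1/j$, so $\rho\le d/j$. The largest admissible $j$ is asymptotic to $(d!\,k)^{1/d}$.

For the converse, put $\varkappa=(d!\,(k+1))^{1/d}/d$ and assume $\varkappa\ge1$. Fix $\Lambda$ and $a$. By continuity we may assume that all $a_i>0$. Let $\beta$ minimize $\langle a,\beta\rangle$ over $\Z_{\ge0}^d\setminus(\Lambda\cup\{0\})$, and call the minimum $w$. Every nonzero exponent strictly below $\beta$ lies in $\Lambda$, so $|\beta|_1\le k+1$ and $\beta\in\Gamma$.

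The simplex $\{x\ge0:\langle a,x\rangle<w\}$ is covered by the unit cubes with lower corners in $\Lambda\cup\{0\}$. Hence $w^d\le d!\,(k+1)\,a_1\cdots a_d$, and the inequality of arithmetic and geometric means gives $w\le\varkappa|a|_1$.

The standard basis has value $|a|_1$. Replacing one $e_i$ with $\beta_i>0$ by $\beta$ gives a basis of value at least $1-(\varkappa-1)|a|_1$. The larger of these two numbers is at least $1/\varkappa$. Therefore $\rho\ge1/\varkappa\sim d\,(d!\,k)^{-1/d}$. \qed

\end{document}
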